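# THE MARGINAL HAS A PRICE: OPTIMAL DESIGNS AND SHARP RATES FOR THE POPULATION T-SIGREG CRITERION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

T-SIGReg (Anonymous, 2027) tests a window of $h+1$ latents against $\mathcal N(0,R\otimes I_d)$ along directions drawn from a design. We ask how much a better design can achieve, for the population criterion with Gaussian frequency weight. Sampling the differences $z_s-z_t$ with weights proportional to $(1-R_{st})^2$ maximises worst-case temporal sensitivity among all designs **if and only if** $\mathbf 1^\top R^{-1}\mathbf 1\le2$. The linear cost of restoring the marginal is unavoidable: for every $R$, a design whose loss dominates $\eta$ times SIGReg gives up at least a fraction $\eta$ of the optimal sensitivity. When $\mathbf 1^\top R^{-1}\mathbf 1\le2$, controlling only the covariances, to second order, costs the same. Finally, for fixed $R,d$ and with no moment assumption, the largest SIGReg value at path loss $\varepsilon\to0$ is $\Theta(\varepsilon\log^{hd}(1/\varepsilon))$ for the full sphere and $\Theta(\varepsilon\log^{h}(1/\varepsilon))$ for uniform separable sketches. With finitely many temporal profiles, none of them marginal, it stays bounded away from zero.

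## 1 Introduction

SIGReg regularises a world model by testing each latent for normality along random directions (Balestriero & LeCun, 2025; Maes et al., 2026). Anonymous (2027), hereafter *the source*, extends the test to windows and optimises the law of the directions. Its recommended design has two parts. The first is a list of 155 or 177 temporal profiles found by Frank–Wolfe, which barely sees a shift common to the window. The second is a mass $\eta$ on marginal directions, which repairs this and reduces temporal sensitivity by the factor $1-\eta$.

This leaves room for improvement in three places. A non-separable design might be more sensitive. Another repair might be cheaper. And the source's guarantees on the marginal law apply only at loss zero, which training does not reach. We address each in turn, for the population criterion.

- **The optimum.** An explicit design with $h(h+1)/2$ profiles is optimal over the whole sphere exactly when $\mathbf 1^\top R^{-1}\mathbf 1\le2$. This covers every target in the source except its negative control. For AR(1) targets with $\rho\ge0$, no design beats it by more than a factor of two at any horizon (§3).
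- **The frontier.** Mixing marginal directions into an optimal design is the cheapest way to dominate a multiple of SIGReg. When $\mathbf 1^\top R^{-1}\mathbf 1\le2$, it is also the cheapest way to control the per-instant covariances to second order (§4.1).
- **The rates.** For the source's four designs we find the sharp order of the marginal error as the loss tends to zero, with $R$ and $d$ fixed. This includes the case its Table 1 leaves open (§4.2).

## 2 Related work

The source is the closest work, and the criterion, the sensitivity and the mixture are taken from it. It proves that the mixture loses at most a fraction $\eta$ of the temporal margin, and finds numerically that the optimum concentrates near zero-sum profiles. It gives no bound valid for all designs and no bound on the marginal law at positive loss. Das & Chaudhari (2026) show that SIGReg with uniform directions responds weakly to anisotropy.

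Duality for E-optimal designs is classical (Pukelsheim, 1993). Dette & Grigoriev (2014) find such designs for second-order regression on the cube and the ball through extremal polynomials. Our certificates are of that type, for a different model: quadratic forms with zero diagonal on an ellipsoid. The variance of $z_s-z_t$ is the variogram of geostatistics (Matheron, 1963), and $\mathbf 1^\top R^{-1}\mathbf 1$ is the *magnitude* of $R$ (Leinster, 2013).

Niles-Weed & Shkrob (2026) and Zighem (2026) compare Wasserstein distances with their sliced variants. Cholaquidis (2026) finds the modulus $1/\log(1/\varepsilon)$ for recovering a compactly supported law from a cap of directions. Those results concern transport distances. Ours compare two Epps–Pulley losses against a Gaussian target, where only a power of a logarithm is lost.

Two of our tools are old. Hiding a perturbation in a polynomial that vanishes on the tested directions is standard (Hamedani & Tata, 1975; Cuesta-Albertos et al., 2007). We need a version that is stationary and quantitative in the degree. Our upper rates use a Nikolskii-type argument for polynomials on the sphere (see Dai & Xu, 2013).

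## 3 The optimal design, in closed form

### 3.1 Setup and three margins

Let $h\ge1$, $n=h+1$ and $d\ge2$. Let $R$ be a positive definite $n\times n$ Toeplitz matrix with unit diagonal, and put $\Sigma=R\otimes I_d$. A direction is $a=(a_0,\dots,a_h)$ with $a_t\in\mathbb R^d$, and its target variance is $r(a)=a^\top\Sigma a$. A *design* $\nu$ is any probability measure on $\mathbb S^{nd-1}$. In a *separable* design, $a=q\otimes v$ with $v$ uniform on $\mathbb S^{d-1}$ and independent of the profile $q$.

For a random window $Z=(z_0,\dots,z_h)$, the population criterion is

$$T_Z(a)=\int_{\mathbb R}\Big|\mathbb E e^{i\omega a^\top Z/\sqrt{r(a)}}-e^{-\omega^2/2}\Big|^2e^{-\omega^2/2}\,d\omega,\qquad \mathcal L_\nu(Z)=\mathbb E_{a\sim\nu}T_Z(a).$$

SIGReg is $\mathcal L_{\nu_0}$, where $\nu_0$ is separable with $q$ uniform on $\{e_0,\dots,e_h\}$. We call $Z$ *stationary* if it is a window of a strictly stationary process. As in the source, the second-order response to a symmetric covariance departure $\Delta$ is measured by

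$$\operatorname{sens}_\nu(\Delta)=\mathbb E_{a\sim\nu}\big(a^\top\Delta a/r(a)\big)^2 .$$

Call a matrix *hollow* if it is symmetric with zero diagonal.

**Definition 1** (margins)**.** The *temporal margin* $\lambda(\nu)$, the *covariance margin* $\sigma(\nu)$ and the *law margin* $\theta(\nu)$ are the largest constants such that

$$\begin{aligned}
\operatorname{sens}_\nu(A\otimes I_d)&\ge\lambda(\nu)\,\|A\|_F^2&&\text{for all hollow }A,\\
\operatorname{sens}_\nu(\Delta)&\ge\sigma(\nu)\,\tfrac{2}{nd(d+2)}\textstyle\sum_t\|\Delta_{tt}\|_F^2&&\text{for all symmetric }\Delta,\\
\mathcal L_\nu(Z)&\ge\theta(\nu)\,\mathcal L_{\nu_0}(Z)&&\text{for all stationary }Z.
\end{aligned}$$

The first is the source's $\lambda_{\min}(G_\mu)$, extended to all designs. We write $\lambda^\star$ for its maximum, which exists by compactness, and call a maximiser *optimal*. The other two are normalised to equal one for SIGReg.

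### 3.2 The variogram is optimal up to a threshold

Put $J=\mathbf 1\mathbf 1^\top$, $D=J-R$ and $m=\mathbf 1^\top R^{-1}\mathbf 1$. The *variogram design* $\nu_V$ is separable, with

$$q=\frac{e_s-e_t}{\sqrt2}\quad\text{with probability}\quad\frac{2(1-R_{st})^2}{\|D\|_F^2},\qquad s<t.$$

For this $q$ and hollow $A$, we have $q^\top Aq=-A_{st}$ and $q^\top Rq=1-R_{st}$. Therefore

$$\operatorname{sens}_{\nu_V}(A\otimes I_d)=\|A\|_F^2/\|D\|_F^2.\tag{1}$$

A direction is *zero-sum* if $\bar a:=\sum_ta_t$ vanishes.

> **Theorem 1** (the threshold is magnitude two)**.**
>
> *(i) If $m\le2$, then $\nu_V$ is optimal and $\lambda^\star=\|D\|_F^{-2}$.*
>
> *(ii) If $m<2$, every optimal design is concentrated on zero-sum directions of the form $q\otimes v$ and satisfies equation 1.*
>
> *(iii) If $m>2$, then $\lambda^\star>\|D\|_F^{-2}$, and no design concentrated on zero-sum directions is optimal.*

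Part (i) follows from a single departure. Let $x(a)=|\bar a|^2/r(a)$. Cauchy–Schwarz gives $J\preceq mR$, so $0\le x\le m$. The matrix $D$ is hollow, so every design satisfies

$$\lambda(\nu)\|D\|_F^2\le\operatorname{sens}_\nu(D\otimes I_d)=\mathbb E_\nu(1-x)^2.\tag{2}$$

If $m\le2$ the right side is at most one, and equation 1 attains this bound. Parts (ii) and (iii) are proved in Appendix A.1. Thus, below the threshold, optimality forces both the product form $q\otimes v$ and blindness to a common shift.

### 3.3 Longer windows gain at most a factor of two

For $R_{st}=\rho^{|s-t|}$ one has $m=1+h(1-\rho)/(1+\rho)$. The variogram is therefore optimal exactly when

$$h\le\frac{1+\rho}{1-\rho},$$

and the right side is the integrated autocorrelation time of the target.

**Proposition 1** (AR(1) at every horizon)**.** *For $R_{st}=\rho^{|s-t|}$ with $0\le\rho<1$,*

$$1\le\lambda^\star\|D\|_F^2\le2 .$$

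*For fixed $\rho$ the middle term tends to $2$ as $h\to\infty$, and $\lambda^\star\sim2/h^2$.*

The proof is in Appendix A.2. Separable sketches remove the dilution in $d$, but for these targets no design removes the dilution in $h$.

## 4 What the marginal costs

### 4.1 The linear cost cannot be reduced

> **Theorem 2** (the frontier is a line)**.** *Let $\nu$ be any design.*
>
> *(i) For every $R$, we have $\lambda(\nu)/\lambda^\star+\theta(\nu)\le1$.*
>
> *(ii) If $m\le2$, then also $\lambda(\nu)/\lambda^\star+\sigma(\nu)\le1$.*
>
> *In each case equality holds for $(1-\eta)\nu^\star+\eta\nu_0$, for every optimal $\nu^\star$ and every $\eta\in[0,1]$.*

The two parts hold for different reasons (Appendix A.4). In (i), a departure from normality can be concentrated arbitrarily close to the marginal directions, so only mass placed exactly on them counts. In (ii), the reason is the identity $(1-x)^2+x(2-x)=1$. Its first term is the response to $D\otimes I_d$. When $m\le2$, its second term bounds a sum of responses to spatial departures.

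### 4.2 What a small loss guarantees

Define the worst marginal error at path loss $\varepsilon$ by

$$\Omega_\nu(\varepsilon)=\sup\{\mathcal L_{\nu_0}(Z):\mathcal L_\nu(Z)\le\varepsilon\}.$$

The supremum runs over all window laws, with no condition on moments or densities.

> **Theorem 3** (sharp rates for the four designs)**.** *Fix $R$ and $d$.*
>
> *(i) For $a$ uniform on $\mathbb S^{nd-1}$, $\Omega_\nu(\varepsilon)=\Theta\big(\varepsilon\log^{hd}(1/\varepsilon)\big)$ as $\varepsilon\to0$.*
>
> *(ii) For the separable design with uniform $q$, $\Omega_\nu(\varepsilon)=\Theta\big(\varepsilon\log^{h}(1/\varepsilon)\big)$ as $\varepsilon\to0$. The upper bound holds for all $0<\varepsilon\le1/e$, with a constant independent of $d$.*
>
> *(iii) If $\nu$ is separable with finitely many profiles, none equal to any $\pm e_t$, then $\Omega_\nu(0)>0$.*
>
> *(iv) For $\nu$ as in (iii) and $0<\eta\le1$, the mixture $(1-\eta)\nu+\eta\nu_0$ has $\Omega(\varepsilon)=\varepsilon/\eta$ for all sufficiently small $\varepsilon$.*
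>
> *All the lower bounds hold already for stationary windows with mean zero and covariance exactly $\Sigma$.*

Table 1: Guarantees on the marginal law.

| design | in the source | worst SIGReg at small loss $\varepsilon$ |
|---|---|---|
| full sphere | at loss zero | $\Theta(\varepsilon\log^{hd}(1/\varepsilon))$ |
| separable, uniform | at loss zero | $\Theta(\varepsilon\log^{h}(1/\varepsilon))$ |
| separable, finite, no marginal profile | open | $\Theta(1)$ |
| its mixture | at loss zero | $\varepsilon/\eta$ |

The exponent is the codimension of the marginal directions within the set being sampled. A law with loss $\varepsilon$ can vary on angular scale $1/\log(1/\varepsilon)$, and essentially no finer, so its error can hide in a tube of that width. Appendices A.5 and A.6 prove the two halves of this statement.

Part (iii) answers the source's question of whether the law can fail while the covariance is correct: it can. That part uses the classical mechanism of §2, with stationarity added.

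## 5 Does the numerical design meet the bounds?

Table 2: Theorem 1 evaluated on the source's six correlated targets ($h=3$), using its printed profiles.

| | $\rho=0.9$ | $\rho=0.95$ | TwoRooms | Reacher | Cube | Push-T |
|---|---|---|---|---|---|---|
| $m$ | 1.16 | 1.08 | 1.19 | 1.05 | 1.18 | 1.09 |
| $\lambda^\star$ | 2.847 | 10.67 | 2.75 | 30.2 | 3.25 | 9.43 |

All six lie below the threshold. For each, six profiles attain the optimum and ten attain the frontier of Theorem 2. This also gives each measured target its own optimal design, whereas the source reuses the atoms computed for $\rho=0.9$.

At $\rho=0.9$ the source's largest search reaches $2.844$, against the exact value $1/0.351282\approx2.8467$. The value $2.874$ quoted in its Appendices A.3 and C is about one percent above the optimum. Under the stated normalisation it cannot be the margin of any design.

## 6 Conclusion and limitations

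For its correlated targets, the source's recipe cannot be improved in the three margins once the numerical optimum is replaced by the variogram. The uniform designs do control the marginal at positive loss, and the price is the logarithmic factor in Theorem 3.

The results concern fixed designs and the population loss. They do not cover adaptive directions, finite batches or planning success. The statements about laws are proved for the full frequency integral rather than its quadrature. Their extremal examples have losses exponentially small in $nd$, so they limit what can be guaranteed and are not a description of trained models. For $m>2$ we do not determine $\lambda^\star$ exactly, or whether Theorem 2(ii) persists.

## A Statements and proofs

Let $\mathsf a$ be the $n\times d$ matrix with rows $a_t$, and put $P=R^{1/2}\mathsf a\mathsf a^\top R^{1/2}/r(a)$. This matrix is positive semidefinite with trace one. Hence $\|P\|_F\le1$, with equality exactly when $a$ has the form $q\otimes v$. For symmetric $B$,

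$$a^\top(R^{1/2}BR^{1/2}\otimes I_d)a/r(a)=\langle B,P\rangle.\tag{3}$$

### A.1 Proof of Theorem 1(ii) and (iii)

**Below the threshold.** Let $m<2$ and let $\nu$ be optimal. Equation 2 gives $\mathbb E_\nu(1-x)^2\ge1$ with $0\le x<2$, so $x=0$ almost surely.

Take an orthonormal basis $(B_i)$ of the symmetric matrices. Subtract from $R^{1/2}B_iR^{1/2}$ the matrix $\mathbf 1b^\top+b\mathbf 1^\top$ with the same diagonal, and call the result $A_i$. The $A_i$ span the hollow matrices, and the subtraction does not change equation 3 on zero-sum directions. By optimality and equation 1,

$$1\ge\mathbb E_\nu\|P\|_F^2=\sum_i\operatorname{sens}_\nu(A_i\otimes I_d)\ge\sum_i\operatorname{sens}_{\nu_V}(A_i\otimes I_d)=\mathbb E_{\nu_V}\|P\|_F^2=1.$$

So $a=q\otimes v$ almost surely. On hollow matrices, $\operatorname{sens}_\nu-\operatorname{sens}_{\nu_V}$ is a positive semidefinite form that vanishes on a spanning set, so it is zero.

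**Above the threshold.** By equation 2, zero-sum designs have margin at most $\|D\|_F^{-2}$. It therefore suffices to show that $\lambda^\star=\|D\|_F^{-2}$ implies $m\le2$.

Let $G_\nu$ be the operator of the form $A\mapsto\operatorname{sens}_\nu(A\otimes I_d)$ on hollow matrices. Then $\lambda^\star=\max_\nu\min_E\operatorname{tr}(EG_\nu)$, where $E$ is positive semidefinite with trace one. Both $E$ and $G_\nu$ range over compact convex sets. The minimax theorem gives one $E$ with $\operatorname{tr}(EG_\nu)\le\lambda^\star$ for every $\nu$. Diagonalising $\|D\|_F^2E$ and taking point masses for $\nu$, we obtain hollow matrices $A_k$ with

$$\sum_k\|A_k\|_F^2=\|D\|_F^2,\qquad F(q):=(q^\top Rq)^2-\sum_k(q^\top A_kq)^2\ge0\quad\text{for all }q.$$

Taking $q=e_s-e_t$ shows that the vector $((A_k)_{st})_k$ has norm at most $D_{st}$. The first identity forces equality. So this vector is $D_{st}u_{st}$ for a unit vector $u_{st}$.

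Suppose $n\ge3$. Restrict $q$ to any three indices, relabelled $1,2,3$, and put $S=q_1+q_2+q_3$. Since $q^\top Rq=S^2-q^\top Dq$, expansion gives

$$F(q)=S^4-2S^2q^\top Dq+q_1q_2q_3\,(c_1q_1+c_2q_2+c_3q_3),$$

where $c_1=8D_{12}D_{13}(1-\langle u_{12},u_{13}\rangle)$, and similarly for $c_2,c_3$.

On the plane $S=0$, the cubic $q_1q_2q_3$ changes sign across three distinct lines. As $F\ge0$, the linear factor vanishes on all three, and hence on the plane. So that factor equals $c_1S$, and $F=c_1q_1q_2q_3S+O(S^2)$ near $(1,1,-2)$. This takes both signs unless $c_1=0$. Thus $c_1=c_2=c_3=0$, and $u_{12}=u_{13}=u_{23}$.

All the $u_{st}$ therefore coincide, as they trivially do when $n=2$. Now $F\ge0$ says that $|q^\top Dq|\le q^\top Rq$ for every $q$. At $q=R^{-1}\mathbf 1$ this gives $m^2-m\le m$, so $m\le2$. ∎

### A.2 Proof of Proposition 1

The lower bound is equation 1.

**Upper bound.** Put $u_t=R^{1/2}e_t$. Let $\Pi$ project the symmetric matrices orthogonally onto the complement of $\operatorname{span}\{u_tu_t^\top\}$, and let $(B_k)$ be an orthonormal basis of its range. Each $A_k=R^{1/2}B_kR^{1/2}$ is hollow. By equation 3, $\sum_k\operatorname{sens}_\nu(A_k\otimes I_d)=\mathbb E\|\Pi P\|_F^2\le1$ for every design. Hence

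$$\frac1{\lambda^\star}\ge\sum_k\|A_k\|_F^2=\sum_{s\ne t}\|\Pi M_{st}\|_F^2,\qquad M_{st}=\tfrac12(u_su_t^\top+u_tu_s^\top).$$

Fix $s<t$ and let $\ell=t-s$. Then $\|M_{st}\|_F^2=(1+\rho^{2\ell})/2$. The matrices $u_iu_i^\top$ have Gram matrix $K_{ij}=\rho^{2|i-j|}$, and their inner products with $M_{st}$ are $b_i=\rho^{|i-s|+|i-t|}$. Since $K$ is an AR(1) covariance, expanding in innovations on both sides of $s$ gives

$$b^\top K^{-1}b=b_s^2+\frac{\sum_{i>s}(b_i-\rho^2b_{i-1})^2+\sum_{i<s}(b_i-\rho^2b_{i+1})^2}{1-\rho^4}=\rho^{2\ell}\Big(1+\ell\,\frac{1-\rho^2}{1+\rho^2}\Big).$$

Subtracting this from $\|M_{st}\|_F^2$,

$$\|\Pi M_{st}\|_F^2=\tfrac12(1-\rho^\ell)^2+\rho^\ell\Big[1-\rho^\ell-\ell\rho^\ell\,\frac{1-\rho^2}{1+\rho^2}\Big].$$

The bracket is non-negative, because $1-\rho^\ell\ge\ell\rho^{\ell-1}(1-\rho)$ and $\rho(1+\rho)\le1+\rho^2$. Summing gives $1/\lambda^\star\ge\|D\|_F^2/2$.

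**The limit.** Reweight $g\sim\mathcal N(0,I_n)$ by a density proportional to $(g^\top Rg)^2$, and use the separable design with $q=g/|g|$. Its sensitivity at a hollow $A$ is

$$\frac{\mathbb E(g^\top Ag)^2}{\mathbb E(g^\top Rg)^2}=\frac{2\|A\|_F^2}{n^2+2\|R\|_F^2},$$

with both expectations under the unweighted law. For fixed $\rho$ we have $\|R\|_F^2=O(n)$ and $\|D\|_F^2=n^2-O(n)$, which gives the limit. ∎

### A.3 Stationary laws with a prescribed loss

Define

$$y(a)=c_R\,r(a)^{-2}\sum_{s<t}|a_s|^2|a_t|^2,$$

with $c_R>0$ small enough that $y\le1$. This function vanishes exactly on the marginal directions $e_t\otimes v$, and $y(q\otimes v)$ depends only on $q$.

**Lemma 1** (realisation)**.** *Let $N=nd$ and $k\ge1$. Let $H$ be a real polynomial of degree at most $k$ with $|H|\le1$ on $[0,1]$, and let $0<\delta\le4^{-N-10k}$. There is a stationary window with mean zero and covariance $\Sigma$ such that $T_Z(a)=\delta H(y(a))^2$ for every direction $a$.*

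*Proof.* The function $p(a)=r(a)^{2k}H(y(a))$ is a homogeneous polynomial of degree $4k$. We show that

$$\Phi(a)=e^{-r(a)/2}+\alpha\,p(a)\,e^{-r(a)/4}$$

is a characteristic function for $0\le\alpha\le\alpha_0:=\big(2^{N+10k}(2k)!\big)^{-1}$.

**Positivity.** Use the coordinates $\xi=\Sigma^{1/2}a$, in which $r=|\xi|^2$ and $|p(\xi)|\le|\xi|^{4k}$. For real $\xi,\xi'$, the coefficient of $e^{-4kit}$ in $p(\xi\cos t+\xi'\sin t)$ is $2^{-4k}p(\xi+i\xi')$. A Fourier coefficient is bounded by the supremum, so

$$|p(\xi+i\xi')|\le2^{4k}(|\xi|^2+|\xi'|^2)^{2k}.$$

Completing the square, the inverse Fourier transform of $p(\xi)e^{-|\xi|^2/4}$ is

$$\pi^{-N/2}e^{-|z|^2}\,\mathbb E\,p(\sqrt2g-2iz),\qquad g\sim\mathcal N(0,I_N).$$

It is real because $p$ is real and even. Its absolute value, divided by the standard Gaussian density, is at most

$$2^{N/2+4k}e^{-|z|^2/2}\,\mathbb E(2|g|^2+4|z|^2)^{2k}\le2^{N+10k}(2k)!.$$

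Here we used $s^{2k}\le8^{2k}(2k)!\,e^{s/8}$ and $\mathbb Ee^{|g|^2/4}=2^{N/2}$. So $\Phi$ is the transform of a non-negative density of mass $\Phi(0)=1$. Since $p$ has degree at least four, the mean and covariance are those of the target.

**Stationarity.** As $R$ is Toeplitz, $\Phi(a',0)=\Phi(0,a')$ for every $a'\in\mathbb R^{hd}$. The first $h$ and last $h$ latents therefore have the same law. Iterating the conditional law of $z_h$ given $z_0,\dots,z_{h-1}$ extends the window to a stationary process.

**The loss.** Directly,

$$T_Z(a)=\alpha^2H(y(a))^2\int\omega^{8k}e^{-\omega^2}d\omega=\alpha^2\,\Gamma(4k+\tfrac12)\,H(y(a))^2 .$$

Since $\Gamma(4k+\frac12)\ge(4k-1)!\ge((2k)!)^2$, every $\delta\le4^{-N-10k}$ is reached with some $\alpha\le\alpha_0$. □

### A.4 Proof of Theorem 2

**Part (i).** Apply Lemma 1 with $H(y)=(1-y)^k$. Then $\mathcal L_{\nu_0}=\delta$ and $\mathcal L_\nu=\delta\,\mathbb E_\nu(1-y)^{2k}$. Letting $k\to\infty$ gives $\theta(\nu)\le\nu\{y=0\}$.

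On $\{y=0\}$ we have $a^\top(A\otimes I_d)a=0$ for every hollow $A$. Conditioning $\nu$ on the complement gives $\lambda(\nu)\le(1-\nu\{y=0\})\lambda^\star$. The two bounds together prove (i).

**Part (ii).** Since $m\le2$, the matrix $2R-J$ is positive semidefinite. Write it as $\sum_kb_kb_k^\top$, and put

$$A_k=\tfrac12(\mathbf 1b_k^\top+b_k\mathbf 1^\top),\qquad a^{(k)}=\sum_t(b_k)_t\,a_t .$$

Then

$$\sum_{k,t}(A_k)_{tt}^2=\operatorname{tr}(2R-J)=n,\qquad\sum_k|a^{(k)}|^2=2r(a)-|\bar a|^2.$$

Let $(U_i)$ be an orthonormal basis of the traceless symmetric $d\times d$ matrices. It has $(d-1)(d+2)/2$ elements. We have $a^\top(A_k\otimes U_i)a=\bar a^\top U_ia^{(k)}$, and Parseval's identity gives

$$\sum_i(\bar a^\top U_ia^{(k)})^2=\tfrac12|\bar a|^2|a^{(k)}|^2+\big(\tfrac12-\tfrac1d\big)\langle\bar a,a^{(k)}\rangle^2\le\tfrac{d-1}{d}|\bar a|^2|a^{(k)}|^2 .$$

Sum over $k$, divide by $r(a)^2$ and average over $\nu$. With Definition 1 on the left, this gives

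$$\tfrac{d-1}{d}\,\sigma(\nu)\le\sum_{k,i}\operatorname{sens}_\nu(A_k\otimes U_i)\le\tfrac{d-1}{d}\,\mathbb E_\nu\,x(2-x).$$

Equation 2 and Theorem 1(i) give $\lambda(\nu)/\lambda^\star\le\mathbb E_\nu(1-x)^2$. Adding the bounds on $\sigma(\nu)$ and $\lambda(\nu)/\lambda^\star$ proves (ii).

**Equality.** The mixture has $\lambda=(1-\eta)\lambda^\star$ and $\theta\ge\eta$. It also has $\sigma\ge\eta$, since for symmetric $M$,

$$\mathbb E_v(v^\top Mv)^2=\frac{2\|M\|_F^2+(\operatorname{tr}M)^2}{d(d+2)}.\qquad\blacksquare$$

### A.5 Proof of Theorem 3: the examples

Let $\phi_j$ be the polynomial of degree $j$ defined by

$$\phi_j(\sin^2t)=\frac{\sin((2j+1)t)}{(2j+1)\sin t}.$$

It satisfies

$$\phi_j(0)=1,\qquad|\phi_j(s^2)|\le\min\{1,(2js)^{-1}\}\quad(0<s\le1).\tag{4}$$

**Lower bounds in (i) and (ii).** Put $\beta=hd$ in (i) and $\beta=h$ in (ii). Constants here may depend on $R$ and $d$.

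If $a_t$ is the largest block of a unit vector $a$, then $y(a)\ge c(1-|a_t|^2)$. So $y\le s^2$ forces the $\beta$ coordinates outside some instant to have norm at most $Cs$. These are coordinates of $a$ in (i) and of $q$ in (ii). Hence $\nu\{y\le s^2\}\le Cs^\beta$.

Take $H=\phi_j^\beta$, and split the range of $\sqrt y$ at the points $2^i/j$. Equation 4 gives

$$\mathbb E_\nu H(y)^2\le C\sum_{i\ge0}(2^i/j)^\beta\,2^{-2\beta i}\le C_1j^{-\beta}.$$

Choose $j=\lfloor c_1\log(1/\varepsilon)\rfloor$ and $\delta=\varepsilon j^\beta/C_1$. For a small enough constant $c_1$, we have $\delta\le4^{-nd-10j\beta}$ for all small $\varepsilon$. Lemma 1 then gives a window with $\mathcal L_\nu\le\varepsilon$ and $\mathcal L_{\nu_0}=\delta\ge c\,\varepsilon\log^\beta(1/\varepsilon)$.

**Parts (iii) and (iv).** Under $\nu$, the function $y$ takes finitely many values $y_1,\dots,y_k\in(0,1]$. Lemma 1 with $H(y)=\prod_i(y_i-y)$ gives $\mathcal L_\nu=0$ and $\mathcal L_{\nu_0}=\delta H(0)^2>0$. This proves (iii).

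For the mixture, every law has loss at least $\eta\mathcal L_{\nu_0}$. The windows just built attain equality and realise every sufficiently small positive value of $\mathcal L_{\nu_0}$. This proves (iv).

### A.6 Proof of Theorem 3: the upper bounds

**Lemma 2** (restriction to a subsphere)**.** *Let $X$ be any random vector in $\mathbb R^N$, and put*

$$f(\xi)=\mathbb Ee^{i\xi^\top X}-e^{-|\xi|^2/2},\qquad E(u)=\int|f(\omega u)|^2e^{-\omega^2/2}d\omega .$$

*Let $V$ be a subspace of codimension $\beta$, with $1\le\beta<N$, and let $0<\varepsilon\le1/e$. If the average of $E$ over $\mathbb S^{N-1}$ is at most $\varepsilon$, then its average over $V\cap\mathbb S^{N-1}$ is at most $C_N\,\varepsilon\log^\beta(1/\varepsilon)$.*

*Proof.* Put $\Lambda=\log(1/\varepsilon)$ and $b=2\sqrt\Lambda$. Constants depend only on $N$.

**The loss controls the tails.** For a standard normal $g$, let

$$\chi(s)=\mathbb P(|s+g|\le b)=\frac1\pi\int\frac{\sin b\omega}{\omega}e^{-\omega^2/2}e^{i\omega s}d\omega .$$

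Cauchy–Schwarz and $\int(\sin(b\omega)/\omega)^2d\omega=\pi b$ give $|\mathbb E\chi(u^\top X)-\mathbb E\chi(g)|\le\sqrt{bE(u)}$. Also $1-\mathbb E\chi(g)\le2e^{-b^2/4}=2\varepsilon$, and $1-\chi(s)\ge\frac12$ for $|s|\ge b$. Therefore

$$\mathbb P(|u^\top X|\ge b)\le4\varepsilon+2\sqrt{bE(u)} .$$

Choose $B=Cb\ge b$ so that any vector longer than $B$ has projection at least $b$ in absolute value along at least half of all directions. Averaging over $u$ gives

$$\mathbb P(|X|>B)\le C\varepsilon^{1/2}\Lambda^{1/4}.$$

A standard Gaussian vector satisfies the hypothesis, so it obeys the same bound.

**The discrepancy is nearly a polynomial.** Fix $|\omega|\le b$, and put $k=\lceil e^2bB\rceil$, so that $\Lambda\le k\le C\Lambda$. In both characteristic functions making up $f(\omega u)$, discard the mass outside the ball of radius $B$. Then replace the exponential by its first $k$ Taylor terms. The Taylor error is at most $(ebB/k)^k\le e^{-k}\le\varepsilon$. This gives a complex polynomial $p$ of degree at most $k$ with

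$$|f(\omega u)-p(u)|\le\tau:=C\varepsilon^{1/2}\Lambda^{1/4}\qquad(u\in\mathbb S^{N-1}).$$

**A polynomial has no narrow peak.** For a unit vector $u_0$, put $w_{u_0}(u)=\phi_k\big((1-u_0^\top u)/2\big)^N$. By equation 4, $w_{u_0}(u_0)=1$ and, on the sphere,

$$|w_{u_0}(u)|\le\min\{1,(k|u-u_0|)^{-N}\}.$$

On each great circle, $pw_{u_0}$ is a trigonometric polynomial $Q$ of degree at most $K=(N+1)k$. Bernstein's inequality states that $\|Q'\|_\infty\le K\|Q\|_\infty$. So $|pw_{u_0}|$ is at least half its maximum on some cap $\mathcal C$ of angular radius $1/(2K)$, whose normalised measure is at least $ck^{1-N}$. Consequently

$$|f(\omega u_0)|\le\tau+2\operatorname{avg}_{\mathcal C}|pw_{u_0}|\le3\tau+2\operatorname{avg}_{u\in\mathcal C}|f(\omega u)w_{u_0}(u)| .$$

By Cauchy–Schwarz,

$$|f(\omega u_0)|^2\le C\tau^2+Ck^{N-1}\operatorname{avg}_{u\in\mathbb S^{N-1}}|f(\omega u)|^2w_{u_0}(u)^2.\tag{5}$$

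**Averaging.** Any ball of radius $s$ has normalised measure at most $Cs^{N-\beta-1}$ in $V\cap\mathbb S^{N-1}$. Summing over dyadic shells around $u$, the average of $w_{u_0}(u)^2$ over $u_0\in V\cap\mathbb S^{N-1}$ is at most $Ck^{-(N-\beta-1)}$. Equation 5 yields

$$\operatorname{avg}_{V\cap\mathbb S^{N-1}}|f(\omega\,\cdot)|^2\le C\tau^2+Ck^\beta\operatorname{avg}_{\mathbb S^{N-1}}|f(\omega\,\cdot)|^2 .$$

Integrate this against $e^{-\omega^2/2}$ over $|\omega|\le b$. The remaining frequencies contribute at most $C\varepsilon$, since $|f|\le2$. The total is at most $C\varepsilon(\Lambda^{1/2}+\Lambda^\beta+1)\le C'\varepsilon\Lambda^\beta$. □

**Part (i).** Take $X=\Sigma^{-1/2}Z$. Then $T_Z(a)=E(u)$ with $u=\Sigma^{1/2}a/\sqrt{r(a)}$. The map $a\mapsto u$ is a diffeomorphism of the sphere, so the law of $u$ has density bounded below. The uniform average of $E$ is thus at most $C\varepsilon$.

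The map $v\mapsto\Sigma^{1/2}(e_t\otimes v)$ is an isometry onto a subspace of codimension $hd$. Apply Lemma 2 to that subspace and average over $t$.

**Part (ii).** Fix $v$ and put $\varepsilon_v=\mathbb E_qT_Z(q\otimes v)$. Apply the same argument in $\mathbb R^n$, with $X=R^{-1/2}(\langle z_t,v\rangle)_{t=0}^h$ and the line through $R^{1/2}e_t$, which has codimension $h$. This gives

$$T_Z(e_t\otimes v)\le C_R\,\psi(\varepsilon_v),\qquad\psi(s)=s\log^h(11e^h/s).$$

When $\varepsilon_v$ is too large for Lemma 2, the bound follows from $T_Z\le4\sqrt{2\pi}<11$. When $\varepsilon_v=0$, it follows by taking a limit. The constant $C_R$ does not involve $d$.

The function $\psi$ is increasing and concave on $[0,11]$, and $\mathbb E_v\varepsilon_v=\mathcal L_\nu(Z)\le\varepsilon$. Jensen's inequality gives $\mathcal L_{\nu_0}(Z)\le C_R\psi(\varepsilon)$. For $\varepsilon\le1/e$ this is at most $C_R'\,\varepsilon\log^h(1/\varepsilon)$. ∎
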